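# The leading term of the likelihood ratio in bounded binary regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the likelihood ratio test statistic (LRTS) of binary regression up to an error $o_p(\log n)$, where $n$ is the sample size. The result holds for every input distribution and every regressor class that has finite VC dimension, is bounded away from 0 and 1, and contains the true regressor. The answer is a deterministic variational formula involving only the overlaps of pairs of regressors. If, in addition, the model is globally subanalytic and the input has a bounded globally subanalytic density on a cube, we deduce that the LRTS divided by $\log n$ converges to a constant. This includes ReLU networks of any depth with unrestricted weights and clipped output.

## 1 Introduction

The size of the LRTS under the true distribution measures how much a model overfits, and it fixes the penalty that model selection requires. In regular models, twice the LRTS has a chi-square limit. It stays bounded in probability in many unidentifiable models as well, provided that the normalized scores form a Donsker class (Liu and Shao 2003; Rynkiewicz 2016).

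Without such a condition the LRTS can diverge. Hartigan (1985) found this for normal mixtures. For neural networks with redundant units, Hagiwara et al. (2001) and Fukumizu (2003) proved lower bounds of order $\log n$. Fukumizu and Hagiwara (2002) showed that no larger order occurs in binary regression, if the class has finite VC dimension and the true regressor is bounded away from 0 and 1.

These results leave the coefficient of $\log n$ open, including the question whether it exists. Penalties of BIC type have the same order, so it is the coefficient that decides whether they work. For the Bayesian free energy of analytic models with compact parameter space, the existence of such a coefficient is the theorem of Watanabe (2001).

This paper treats maximum likelihood for classes bounded away from 0 and 1. Theorem 1 gives the LRTS up to $o_p(\log n)$ for each such VC class, each true regressor in it, and each input distribution. Theorem 2 shows that the coefficient exists for subanalytic models with bounded subanalytic input densities on a cube. Neither identifiability, smoothness nor compactness of the parameter space is assumed. We show by examples that the boundedness and the subanalyticity cannot simply be omitted, and that the coefficient need not be a count of dimensions.

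The general results known to us lose a constant factor. This is the case for generic chaining (Talagrand 2021; Bednorz and Martynek 2022) and for the local entropy bounds of Zhivotovskiy and Hanneke (2018). Chardon, Pathak and Zhivotovskiy (2026) study the LRTS of logistic regression under worst-case designs. Exact constants have been obtained for particular structures, such as scans over intervals and geometric shapes (Erdős and Rényi 1970; Arias-Castro, Donoho and Huo 2005) and the nonhierarchical random energy model (Bolthausen and Kistler 2006). The last of these is closest to our formula, but there the independent components of the process are given in advance.

Our method rests on one consequence of finite VC dimension. Although the class contains polynomially many distinguishable perturbations of the truth, only $n^{o(1)}$ of them fit under the envelope of any single perturbation. This makes both a union bound and a second moment bound exact on the scale $\log n$. The form of the answer follows majorizing measures and the capacity criterion of Lyons (1992). The lower bound uses posterior resampling, as in Mossel, Niles-Weed, Sun and Zadik (2022). For Theorem 2 we solve the variational problem approximately in a bounded number of rounds, in the spirit of Kuhn and Wattenhofer (2005). Each round uses definable approximations to volumes, an idea found in Karpinski and Macintyre (1997).

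Section 2 states the results and the examples. Section 3 collects the lemmas, and Section 4 proves the theorems.

## 2 Main theorems

Let $(\mathcal X,Q)$ be a probability space and $\mathcal F$ a class of measurable functions from $\mathcal X$ to $(0,1)$. For measurability, $\mathcal F$ is taken to be countable, or jointly measurable with a Borel Euclidean parameter set. Let $Z_i=(X_i,Y_i)$ be i.i.d. with law $P$, where $X_i\sim Q$ and $P(Y_i=1\mid X_i)=p_0(X_i)$. We assume:

**(A)** The subgraphs of $\mathcal F$ have VC dimension $d<\infty$, every $p\in\mathcal F$ takes values in $[\delta,1-\delta]$ for a fixed $\delta>0$, and $p_0\in\mathcal F$.

Let $\mathcal G$ be the class of functions
$$
f_p(x,y)=y\log\frac{p(x)}{p_0(x)}+(1-y)\log\frac{1-p(x)}{1-p_0(x)},\qquad p\in\mathcal F .
$$
The LRTS is
$$
M_n=\sup_{f\in\mathcal G}\sum_{i=1}^n f(Z_i).
$$
We write $\ell=\log n$, $\nu=nP$ and $\|g\|^2=\nu(g^2)$, and put
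$$
\phi(h)=h\log h-h+1,\qquad
\chi(u,v)=\min\Big\{1,\Big(2-\frac{|u|}{\ell|v|}\Big)_+\Big\},\qquad \chi(u,0)=0 .
$$
Thus $\chi$ is a softened indicator of $|u|\le\ell|v|$.

Fix $b\ge1$. A *tilt* is a pair $\omega=(f,\beta)$, where $f\in\mathcal G$, $\|f\|^2\le b\ell$, and $\beta:\mathcal X\times\{0,1\}\to[0,b]$ is measurable. With $h=e^{\beta f}$, define
$$
V(\omega)=\nu(fh),\qquad \kappa(\omega,g)=\nu\big(\chi(f,g)\,\phi(h)\big)\quad(g\in\mathcal G).
$$
For a finitely supported probability $\pi$ on $\mathcal G$, let
$$
U_\pi(\omega)=\sum_g\pi(g)\,e^{\kappa(\omega,g)} .
$$
For a probability $\mu$ on tilts, $U_\mu$ is defined with the law of $f$ under $\mu$. Finally,
$$
\Gamma_n(b)=\sup_\mu\ \sum_\omega\mu(\omega)\big\{V(\omega)-b\log U_\mu(\omega)\big\},\tag{1}
$$
where $\mu$ ranges over the finitely supported probabilities on tilts.

A tilt describes an atypical sample, whose intensity is $h\nu$ instead of $\nu$. On such a sample $f$ earns the log likelihood ratio $V(\omega)$. The large deviation cost of the sample is $\nu(\phi(h))$, and $\kappa(\omega,g)$ is the part of this cost incurred where $g$ is not negligible relative to $f$. The penalty in (1) is small when every part of the fluctuation has enough different places to occur to pay for its cost.

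**Theorem 1.** *Assume (A). There is $C=C(d,\delta)$ such that, for every $b\ge C$ and all $n\ge n_0(b,d,\delta)$,*
$$
E\,|M_n-\Gamma_n(b)|\le \frac Cb\log n .\tag{2}
$$
*Moreover, every finitely supported probability $\pi$ on $\{g\in\mathcal G:\|g\|\le\ell\}$ satisfies*
$$
EM_n\le\sup_\omega\{V(\omega)-b\log U_\pi(\omega)\}+\frac Cb\log n .\tag{3}
$$
*In particular, $M_n=\Gamma_n(b_n)+o_p(\log n)$ for a sequence $b_n\to\infty$ depending only on $d$ and $\delta$.*

A function is *globally subanalytic* if it is definable in $\mathbb R_{\rm an}$, the real field expanded by the restrictions of analytic functions to compact cubes. Examples are all semialgebraic functions, $\arctan$, and their compositions.

**Theorem 2.** *Let $\mathcal X=[0,1]^D$, and let $Q$ have a bounded globally subanalytic density. Let $\mathcal F=\{p_\theta:\theta\in\Theta\}$ contain $p_0$, where $(\theta,x)\mapsto p_\theta(x)\in[\delta,1-\delta]$ is globally subanalytic. Then there is a constant $\lambda=\lambda(\mathcal F,p_0,Q)\in[0,\infty)$ such that*
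$$
\frac{M_n}{\log n}\longrightarrow\lambda\qquad\text{in }L^1\text{ and in probability.}
$$

Such a class automatically has finite VC dimension (van den Dries 1998, Chapter 5). Theorem 2 covers every fixed network architecture with ReLU, threshold or $\arctan$ units and unrestricted weights, when the output logit is clipped to a bounded interval. Clipped $\tanh$ networks are covered by Theorem 1, but not by Theorem 2. When $\lambda=0$, the conclusion is only $M_n=o_p(\log n)$.

For model selection, let $\mathcal F_0\subset\mathcal F_1$ both satisfy Theorem 2, with constants $\lambda_0$ and $\lambda_1$, and penalize $\mathcal F_1$ by $c\log n$. With probability tending to one, $\mathcal F_0$ is selected if $c>\lambda_1-\lambda_0$, and $\mathcal F_1$ is selected if $c<\lambda_1-\lambda_0$.

In the following examples, $Q$ is uniform on $[0,1]$ and $p_0=1/2$.

**Example 1 (an irrational coefficient).** Let $p=\frac12+\sqrt r\,1_{I\cup J}$ with $0\le r\le\frac1{16}$, where $I\subset[0,\frac12)$ and $J\subset[\frac12,\frac12+\sqrt r]$ are half-open intervals of length $r$. Write $\|f\|^2=2v$. Tilts with $v\le1$ have $V=O(1)$, and all other tilts have $r=n^{-1/2+o(1)}$. Let $k_1,k_2$ be the integrals of $\phi(h)\,d\nu$ over $I$ and $J$. Taylor expansion and the Cauchy–Schwarz inequality give
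$$
V\le\sqrt{2v}\,(\sqrt{k_1}+\sqrt{k_2})-v+o(\ell)\le\tfrac12(\sqrt{k_1}+\sqrt{k_2})^2+o(\ell),
$$
with equality for $\beta$ constant on each interval and a suitable $v$.

For the lower bound take $k_1=\ell/2$ and $k_2=\ell/4$, and let $\mu$ choose $I$ and $J$ independently and uniformly from maximal disjoint families. Then $U_\mu=n^{o(1)}$. For the upper bound let $\pi$ choose uniformly a dyadic $r$ with $1\le v\le\ell^{3/2}$, and then both intervals uniformly from grids of mesh $r/2$. Then every tilt with $v>1$ has
$$
\log U_\pi\ge\max(0,\,k_1-\ell/2,\,k_2-\ell/4)-o(\ell).
$$
Hence (2) and (3) give $\lambda=(3+2\sqrt2)/8$. Counting the positions of $(I,J)$ would give the larger value $3/4$.

**Example 2 (no limit for a general VC class).** Put $n_k=2^{4^k}$ and $r_k=(\log n_k)/n_k$ for $k\ge1$. Let $\mathcal F$ consist of $p_0$ and all $\frac12+\frac14 1_I$, where $I\subset[0,\frac12]$ is an interval of some length $r_k$.

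At $n=n_k$, apply Theorem 1 to the intervals of length $r_k$, with $\beta=1$ and $\mu$ uniform on a maximal disjoint family. These intervals alone give $M_n\ge0.1\log n$ with probability tending to one. At $n=n_k^2$, with probability tending to one, all intervals of length at least $r_k$ have negative log likelihood ratio, and the shorter ones contain at most two observations. So $M_n=O_p(1)$ along this sequence.

**Example 3 (boundedness cannot be omitted).** In Example 2, give the functions of level $k$ the value $e^{-n_k}$ on $(1-1/n_k,1]$, and take $n=n_k$. With probability tending to $e^{-1}$, this interval contains no observation and $M_n\ge0.1\log n$. With probability tending to $1-e^{-1/2}$, it contains an observation with $Y=1$ and $M_n\le1$. Thus, under the assumptions of Fukumizu and Hagiwara (2002) alone, there need not be any deterministic leading term.

## 3 Preliminary lemmas

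Constants $C,c$ depend only on $d$ and $\delta$, and $C_b$ may also depend on $b$. Asymptotic notation refers to $n\to\infty$ with $b$ and the integer $K$ below fixed. In the proof of Theorem 1 it is uniform over all models satisfying (A).

Every $f\in\mathcal G$ satisfies $|f|\le H:=\log(1/\delta)$ and $Pe^f=1$. It follows that
$$
|Pf|\le CPf^2,\qquad 1-Pe^{f/2}=\tfrac12P(e^{f/2}-1)^2\ge cPf^2 .\tag{4}
$$
In particular, $|V|\le C_b\ell$ and $0\le\kappa\le C_b\ell$. Since $f_p(x,y)$ is strictly monotone in $p(x)$, the class $\mathcal G$ is VC-subgraph of dimension at most $d$. We use three standard facts: Sauer's lemma, and Theorems 2.6.7 and 2.14.1 of van der Vaart and Wellner (1996).

**(V1)** On any $N$ points, $\mathcal G$ has a sup-norm $\varepsilon$-net of size at most $(CN/\varepsilon)^d$.

**(V2)** A VC-subgraph class of dimension at most $C$ with envelope $w$ has an $\varepsilon\|w\|_{L^2}$-net of size at most $C\varepsilon^{-C}$, in $L^2$ of any finite measure.

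**(V3)** A class with the covering property in (V2) satisfies $E\sup_g|\sum_{i\le N}(g(Z_i)-Eg(Z_i))|\le C\sqrt{N\,Ew(Z_1)^2}$, for i.i.d. variables of any law.

Let $\Pi$ be a Poisson process with intensity $\nu$ and law $\mathbb P$. For bounded $g$ put
$$
S(g)=\sum_{z\in\Pi}g(z),\qquad \Lambda(g)=S(g)-\nu(e^g-1).
$$
Then $e^{\Lambda(g)}$ is the density with respect to $\mathbb P$ of the Poisson law with intensity $e^g\nu$, so its mean is one. Consequently, for a finite class $\mathcal R$ bounded by $H'$ and any $a>0$,
$$
E\max_{r\in\mathcal R}|S(r)-\nu(r)|\le\frac{\log(2|\mathcal R|)}a+ae^{aH'}\max_{r\in\mathcal R}\|r\|^2 .\tag{5}
$$

Let $\mathcal N\ni0$ be a maximal $n^{-2}$-separated subset of $\mathcal G$ in $L^1(P)$. By (V2), $|\mathcal N|\le n^C$. To *round* a member of $\mathcal G$ is to replace it by the first element of $\mathcal N$ within distance $n^{-2}$. By (4), we can fix $R=R(d,\delta)$ so that $\mathcal N_0=\{f\in\mathcal N:\|f\|^2\le R\ell\}$ satisfies
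$$
\sum_{f\in\mathcal N\setminus\mathcal N_0}Ee^{\frac12\sum_{i\le n}f(Z_i)}\le\sum_{f\in\mathcal N\setminus\mathcal N_0}Ee^{\frac12S(f)}\le1 .\tag{6}
$$
Write $m_n=EM_n$.

**Lemma 3.** *We have $0\le m_n\le C\ell$, and:*

(i) $E|M_n-m_n|\le C\sqrt\ell$;

(ii) $m_n\le E\max_{f\in\mathcal N_0}S(f)+o(\ell)$;

(iii) $\log E\exp\{a\max_{f\in\mathcal N}S(f)\}\le am_n+Ca^2\ell+o(\ell)$ *for each fixed* $a\in(0,\frac14]$.

*Proof.* We first show that rounding costs $O(1)$. Let
$$
\mathcal R=\{|f-f'|:f,f'\in\mathcal G,\ P|f-f'|\le n^{-2}\}.
$$
Take an i.i.d. array from $P$ with $n$ rows of length $n^3$ and empirical measure $\hat P$. Generate $Z_i$ by a uniform choice from row $i$. By (V3), $E\sup_{\mathcal R}\hat Pr\le Cn^{-2}$.

With $\tau=\ell/(2H)$, convexity gives $e^{\tau r}-1\le nr/(2H)$. Hence
$$
E\big[e^{\tau\sum_ir(Z_i)}\mid\text{array}\big]\le\exp\{n^2\hat Pr/(2H)\}.
$$
By (V1), $\mathcal R$ has a sup-norm $1/n$-net on the array of size at most $n^C$. Therefore
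$$
E\sup_{\mathcal R}\sum_ir(Z_i)\le1+(C\ell+C)/\tau\le C .
$$
Together with (6), this shows that $M^0=\max_{\mathcal N_0}\sum_{i\le n}f(Z_i)$ satisfies $0\le M^0\le M_n$ and $E(M_n-M^0)\le C$. Also $EM^0\le\log|\mathcal N|$, because $Pe^f=1$.

Let $M^{0,i}$ be $M^0$ with $Z_i$ resampled, and let $W=\sum_iE[(M^0-M^{0,i})_+^2\mid Z_1,\dots,Z_n]$. The exponential Efron–Stein inequality (Boucheron, Lugosi and Massart 2003, Theorem 2) gives
$$
\log Ee^{a(M^0-EM^0)}\le\frac{a^2}{1-a^2}\log Ee^W\qquad(0<a<1).
$$
Evaluating at the maximizing function gives $W\le2\max_{\mathcal N_0}\sum_if(Z_i)^2+2R\ell$, so that $\log Ee^W\le C\ell$. Thus
$$
\log Ee^{a(M^0-EM^0)}\le Ca^2\ell\qquad(0<a\le\tfrac12).\tag{7}
$$
Taking $a=\ell^{-1/2}$ bounds $E|M^0-EM^0|=2E(M^0-EM^0)_+$ by $C\sqrt\ell$. This proves (i).

Now realize $\Pi$ as $Z_1,\dots,Z_N$, with an independent $N\sim\text{Poisson}(n)$. Put $\Delta_0=\max_{\mathcal N_0}|S(f)-\sum_{i\le n}f(Z_i)|$. For fixed $\tau\ge1$, (4) gives $Pe^{\pm\tau f}\le e^{C_\tau\ell/n}$ on $\mathcal N_0$. Hence, for large $n$,
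$$
Ee^{\tau\Delta_0}\le2|\mathcal N|\,Ee^{C_\tau\ell|N-n|/n}\le3|\mathcal N| .
$$
Since $\tau$ is arbitrary, Jensen's inequality gives $E\Delta_0\le\log Ee^{\Delta_0}=o(\ell)$. This proves (ii). With (7) and the Cauchy–Schwarz inequality, it proves (iii) for the maximum over $\mathcal N_0$. By (6), the rest of $\mathcal N$ adds at most 1 to the expectation in (iii). $\square$

The next lemma is the core of the lower bound. For a tilt $\omega$, let $\mathbb P_\omega$ be the Poisson law with intensity $h\nu$, and put $\mathbb P_\mu=\sum_\omega\mu(\omega)\mathbb P_\omega$.

**Lemma 4.** *For every finitely supported probability $\mu$ on tilts,*
$$
\mathrm{KL}(\mathbb P_\mu\|\mathbb P)\le\sum_\omega\mu(\omega)\log U_\mu(\omega)+C_b\sqrt\ell .
$$

*Proof.* For two tilts $\omega=(f,\beta)$ and $\omega'=(f',\beta')$, with densities $h$ and $h'$, define
$$
A=\{|f'|/\ell\le|f|\le\ell|f'|\},\qquad
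F=\frac{\exp\{\Lambda(1_{A^c}\log h')+\nu(1_A\phi(h'))\}}{U_\mu(\omega')} .
$$
On $A^c$ we have $|ff'|\le(f^2+f'^2)/\ell$. Since $|h-1|\le C_b|f|$, and likewise for $h'$,
$$
E_\omega e^{\Lambda(1_{A^c}\log h')}=\exp\nu\big(1_{A^c}(h-1)(h'-1)\big)\le C_b .
$$
Also $\nu(1_A\phi(h'))\le\kappa(\omega',f)$. By the definition of $U_\mu$,
$$
\sum_{\omega,\omega'}\mu(\omega)\mu(\omega')E_\omega F\le C_b .\tag{8}
$$

Let $\Xi=d\mathbb P_\mu/d\mathbb P$. Draw $\omega$ from $\mu$, then $\Pi$ from $\mathbb P_\omega$, and then $\omega'$ from the posterior $\mu(\omega')e^{\Lambda(\log h')}/\Xi$. Write $\tilde E$ for expectation under this joint law. Then (8) reads $\tilde E[F\,\Xi\,e^{-\Lambda(\log h')}]\le C_b$. The functional $\Lambda$ is additive over disjoint supports, so Jensen's inequality gives
$$
\tilde E\log\Xi\le\tilde E\log U_\mu(\omega')+\tilde E\big[S(1_A\log h')-\nu(1_Ah'\log h')\big]+C_b .\tag{9}
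$$
The left side is $\mathrm{KL}(\mathbb P_\mu\|\mathbb P)$. By Bayes' rule, $\omega'$ has law $\mu$, and $\Pi$ has law $\mathbb P_{\omega'}$ given $\omega'$.

Fix $\omega'$. As $f$ varies, $A$ is determined by comparing $f$ with four fixed functions. These sets therefore form a VC class of dimension at most $C$, and the functions $1_A\log h'$ have the covering property (V2) with envelope $w=|\log h'|$.

Under $\mathbb P_{\omega'}$ the process consists of $N'$ independent points from $P'=h'\nu/m$, where $m=\nu(h')$ and $N'\sim\text{Poisson}(m)$. Applying (V3) given $N'$, we obtain
$$
E_{\omega'}\max_f\big|S(1_A\log h')-\nu(1_Ah'\log h')\big|
\le CE\sqrt{N'P'w^2}+E|N'-m|\,P'w\le C\sqrt{\nu(h'w^2)} .
$$
The last quantity is at most $C_b\sqrt\ell$. Substitution in (9) completes the proof. $\square$

For a finitely supported probability $\rho$ on $\mathcal G$, put
$$
T_{f,\rho}=\frac1b+b\sum_g\rho(g)\chi(f,g).
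$$
Then $\beta=1/T_{f,\rho}$ takes values in $[0,b]$. We call this $\beta$, and the tilt $(f,\beta)$, *$K$-simple* if $\rho$ is uniform on a list $g_1,\dots,g_K\in\mathcal G$.

**Lemma 5.** *The following hold for large $n$.*

(i) *For a $K$-simple tilt, changing each of $f,g,g_1,\dots,g_K$ by $O(n^{-2})$ in $L^1(P)$ changes $\|f\|^2$, $V(\omega)$ and $\kappa(\omega,g)$ by $o(1)$.*

(ii) *For every tilt $\omega=(f,\beta)$ with $\beta=1/T_{f,\rho}$, there is a $K$-simple tilt $\hat\omega=(f,\hat\beta)$, whose list lies in the support of $\rho$, such that*
$$
\|(\beta-\hat\beta)f\|^2\le\frac{C_b\ell}K,\qquad
|V(\omega)-V(\hat\omega)|+\sup_g|\kappa(\omega,g)-\kappa(\hat\omega,g)|\le\frac{C_b\ell}{\sqrt K}.
$$

(iii) *Fix $g$ with $\|g\|\le2\ell$. The functions $\chi(f,g)\beta f$, with $f\in\mathcal G$ and $K$-simple $\beta$, have a $1$-net $\mathcal T_g$ in $\|\cdot\|$. Its size is at most $\ell^{C(K+1)}$, and its elements are bounded by $bH$.*

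*Proof.* Away from $u=0$, the function $\chi$ is locally Lipschitz, with partial derivatives bounded by $4\ell/|u|$. Consider the three expressions
$$
fh,\qquad \chi(f,g)\phi(h),\qquad \chi(f,g)\beta f .
$$
Each is bounded by $C_b|f|$, and so are its derivatives with respect to the values of $\chi$ occurring in it. Hence each is a $C_b\ell$-Lipschitz function of the values of $f,g,g_1,\dots,g_K$ in $[-H,H]$. Integration against $\nu=nP$ gives (i).

For (ii) we use Maurey's sampling argument (Pisier 1981). Draw the list independently from $\rho$, and call the resulting function $\hat T$. Pointwise, $E(T_{f,\rho}-\hat T)^2\le b^2/K$ and $|\beta-\hat\beta|\le b^2|T_{f,\rho}-\hat T|$. So some list satisfies the first bound. The integrands of $V$ and $\kappa$ change by at most $C_b|\beta-\hat\beta|f^2$, and the Cauchy–Schwarz inequality gives the second bound.

For (iii), put $w=2\ell|g|$. The function $\chi(f,g)\beta f$ is unchanged when $f,g_1,\dots,g_K$ are clipped to $[-w,w]$. Indeed, it vanishes where $|f|\ge w$. Where $|f|<w<|g_k|$, we have $\chi(f,g_k)=1$ both before and after clipping. The clipped class is VC-subgraph of dimension at most $d$, with envelope $w$ and $\|w\|\le4\ell^2$. By (V2) it has an $\ell^{-2}$-net of size at most $\ell^C$. Use this net in each of the $K+1$ arguments and apply the Lipschitz bound. $\square$

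The last two lemmas are needed only for Theorem 2, and their constants may depend on the model. *Definable* means definable in $\mathbb R_{\rm an,exp}$, the expansion of $\mathbb R_{\rm an}$ by the exponential function. We regard $n$ as a real variable, and write $|B|$ for the volume of a subset $B$ of a cube. We use the following results.

**(O1)** The structure $\mathbb R_{\rm an,exp}$ is o-minimal (van den Dries and Miller 1994). Hence a definable function of $n$ has a limit in $[-\infty,\infty]$, definable families of nonempty sets have definable selections, and the members of a definable family of subsets of $\mathbb R$ are unions of boundedly many points and intervals (van den Dries 1998). In particular, their lengths are definable.

**(O2)** The integral over $x\in[0,1]^D$ of a bounded globally subanalytic function of $(x,t)$ is a definable function of $t$ (Comte, Lion and Rolin 2000; Cluckers and Miller 2011).

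**(O3)** For each definable relation between $\theta$ and $z$, there are an integer $k$ and a definable family of sets $\Theta(z_1,\dots,z_k)$ with the following property. For every $\theta$ and every finite set $A$ with at least two elements, there is $\bar z\in A^k$ such that $\theta\in\Theta(\bar z)$ and all members of $\Theta(\bar z)$ are related to the same elements of $A$. This is Theorem 21 of Chernikov and Simon (2015), which applies because o-minimal theories are distal (Simon 2013).

**Lemma 6.** *Let $u(s,t,n)$ be definable, where $s\in[0,1]^k$ and $0\le u\le n^c$. There is a definable $\tilde u(t,n)\ge0$ such that, for each $c'>0$, all large $n$ and all $t$,*
$$
\tilde u\le\int u\,ds\le\ell^{2k}(\tilde u+n^{-c'}).
$$
*In particular, for a definable family $B(n)\subset[0,1]^k$, the limit $\gamma(B)=\lim_n\ell^{-1}\log(1/|B(n)|)$ exists in $[0,\infty]$.*

*Proof.* For $k=1$ take $\tilde u=\sup_{y>0}y\,|\{s:u>y\}|$, which is definable by (O1). Then
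$$
\tilde u\le\int u\,ds=\int_0^{n^c}|\{u>y\}|\,dy\le n^{-c'}+(c+c')\ell\,\tilde u .
$$
For general $k$, repeat this one coordinate at a time.

For the last assertion take $u=1_B$. The limit of $\ell^{-1}\log(1/\tilde u)$ exists by (O1). Since $c'$ is arbitrary, $\ell^{-1}\log(1/|B(n)|)$ has the same limit. $\square$

**Lemma 7.** *Under the assumptions of Theorem 2, there are a constant $c_1$ and a definable map $s\mapsto\theta(s)\in\Theta$ on a unit cube with the following property. Writing $f_s=f_{p_{\theta(s)}}$, we have, for all large $n$ and all $f\in\mathcal G$,*
$$
\big|\{s:P|f_s-f|\le n^{-2}\}\big|\ge n^{-c_1}.
$$

*Proof.* Apply (O3) to the relation $u\le p_\theta(x)$, with $z=(x,u)\in[0,1]^{D+1}$. Select $\vartheta(\bar z)\in\Theta(\bar z)\cap\Theta$ definably, using a fixed point of $\Theta$ when this set is empty.

Let $A$ consist of $N=n^5$ independent uniform points. By (V3), with probability at least $1/2$, any two subgraphs with the same trace on $A$ have a symmetric difference of volume at most $CN^{-1/2}$. Moreover, $P|f_p-f_{p'}|\le C\int|p-p'|\,dx$. So, for given $f$, with probability at least $1/2$ some $\bar z\in A^k$ is *good*, meaning that $\vartheta(\bar z)$ yields a function within $n^{-2}$ of $f$.

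Every element of $A^k$ has the form $(z_{\sigma(1)},\dots,z_{\sigma(k)})$, where $z_1,\dots,z_k$ are distinct sample points and $\sigma$ is one of the $k^k$ maps of $\{1,\dots,k\}$ to itself. By the union bound, for some $\sigma$ the set of $(z_1,\dots,z_k)$ giving a good tuple has volume at least $(2k^kN^k)^{-1}$. Let $s$ consist of $z_1,\dots,z_k$ and one further coordinate that selects $\sigma$ uniformly. $\square$

## 4 Proof of the main theorems

Parts I)–III) prove Theorem 1, and part IV) proves Theorem 2. Fix $b\ge\max(4,R+1)$, and let $n$ be large.

**I).** We prove
$$
\Gamma_n(b)\le m_n+C\ell/b .\tag{10}
$$
Let $M=\max_{\mathcal N}S(f)$. For a tilt $\omega=(f,\beta)$, let $f^*$ be the rounding of $f$. Then $E_\omega M\ge\nu(f^*h)=V(\omega)+o(1)$. The entropy inequality gives
$$
\sum_\omega\mu(\omega)V(\omega)-o(1)\le E_\mu M\le b\,\mathrm{KL}(\mathbb P_\mu\|\mathbb P)+b\log Ee^{M/b}.
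$$
Bound the first term by Lemma 4 and the second by Lemma 3(iii). The errors are uniform in $\mu$, so (10) follows.

**II).** Let $\Omega$ be the finite set of $K$-simple tilts with $f\in\mathcal N_0$ and $g_1,\dots,g_K\in\mathcal N$. We show that $K=K(b,d,\delta)$ can be chosen so that every $\pi$ as in Theorem 1 satisfies
$$
m_n\le\max_{\omega\in\Omega}\{V(\omega)-b\log U_\pi(\omega)\}+C\ell/b .\tag{11}
$$
This implies (3). By Lemma 5(i) we may round $\pi$. It is then supported on functions $g\in\mathcal N$ with $\|g\|\le2\ell$.

For $f\in\mathcal N_0$, let $\rho=\rho_f$ minimize
$$
\Phi_f(\rho)=b\,\mathrm{KL}(\rho\|\pi)+\nu\big(T(e^{f/T}-1)\big),\qquad T=T_{f,\rho},
$$
over the probabilities on the support of $\pi$. The second term is smooth in $\rho$, and the entropy has infinite slope at the boundary of the simplex. So the minimizer has full support. Put $\omega_f=(f,1/T)$ and $h_f=e^{f/T}$. Since
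$$
\frac{\partial}{\partial T}\,T(e^{f/T}-1)=-\phi(e^{f/T}),
$$
the first order condition is $\rho(g)=\pi(g)e^{\kappa(\omega_f,g)}/U_\pi(\omega_f)$. Hence
$$
b\,\mathrm{KL}(\rho\|\pi)=\nu\big((T-1/b)\phi(h_f)\big)-b\log U_\pi(\omega_f).
$$
Using $\phi\ge0$ and $T\phi(h_f)+T(h_f-1)=fh_f$, we obtain
$$
\Phi_f(\rho)\le V(\omega_f)-b\log U_\pi(\omega_f).\tag{12}
$$

Next we compare $S(f)$ with $\Phi_f(\rho)$. Put $t_{f,g}=\chi(f,g)\log h_f$. Then
$$
f=T\log h_f=\frac1b\log h_f+b\sum_g\rho(g)\,t_{f,g}.
$$
We use $h^\chi-1\le\chi(h-1)$ for $0\le\chi\le1$, and then the entropy inequality for $\rho$ and $\pi$. This gives
$$
\begin{aligned}
S(f)&\le\frac1b\Lambda(\log h_f)+b\sum_g\rho(g)\Lambda(t_{f,g})+\nu\big(T(h_f-1)\big)\\
&\le\frac1b\Lambda(\log h_f)+b\log\sum_g\pi(g)e^{\Lambda(t_{f,g})}+\Phi_f(\rho).
\end{aligned}\tag{13}
$$
The functions $h_f$ are deterministic, so $E\max_f\Lambda(\log h_f)\le\log|\mathcal N|\le C\ell$.

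It remains to bound the middle term of (13), uniformly in $f$. By Lemma 5(ii) and (iii), there are $t^*_{f,g}\in\mathcal T_g$ with $\|t_{f,g}-t^*_{f,g}\|^2\le C_b\ell/K$. Let
$$
\Delta=\max_{f,g}|\Lambda(t_{f,g})-\Lambda(t^*_{f,g})|,
$$
a maximum over at most $|\mathcal N|^2$ pairs. Write $\Lambda(t)=(S(t)-\nu(t))-\nu(e^t-1-t)$. Apply (5) with $a=b^2$ to the centered part. The deterministic part changes by at most $C_b\|t-t^*\|(\|t\|+\|t^*\|)$. We get
$$
E\Delta\le\frac{C\ell}{b^2}+\frac{C_b\ell}{\sqrt K}.
$$
Since $Ee^{\Lambda(t)}=1$ for every $t$,
$$
E\max_f\log\sum_g\pi(g)e^{\Lambda(t_{f,g})}
\le E\Delta+E\log\sum_g\pi(g)\sum_{t\in\mathcal T_g}e^{\Lambda(t)}
\le E\Delta+C(K+1)\log\ell .
$$
Combining this with (12) and (13) yields
$$
E\max_{\mathcal N_0}S(f)\le\max_{f\in\mathcal N_0}\{V(\omega_f)-b\log U_\pi(\omega_f)\}+\frac{C\ell}b+\frac{C_b\ell}{\sqrt K}+o(\ell).
$$
By Lemma 5(ii), each $\omega_f$ can be replaced by an element of $\Omega$ at a further cost $C_b\ell/\sqrt K$. Choose $K$ so that these terms total at most $\ell/b$. Lemma 3(ii) now gives (11).

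**III).** We construct a $\pi$ for which (11) matches (10). Put $\Omega_0=\Omega$. As long as $\Omega_j$ is nonempty, let $\mu_j$ be uniform on it, and set
$$
\Omega_{j+1}=\{\omega\in\Omega_j:V(\omega)-b\log U_{\mu_j}(\omega)>\Gamma_n(b)+b\}.
$$
Suppose that $|\Omega_{j+1}|\ge|\Omega_j|/2$. Then $U_{\mu_{j+1}}\le2U_{\mu_j}$, so the value of $\mu_{j+1}$ in (1) exceeds $\Gamma_n(b)+b-b\log2>\Gamma_n(b)$. This is impossible. Thus the sets become empty after $J\le1+\log_2|\Omega|=O(\ell)$ steps.

Let $\pi$ be the law of $f$ under $J^{-1}\sum_{j<J}\mu_j$. Every $\omega\in\Omega$ lies in some $\Omega_j\setminus\Omega_{j+1}$, and $U_\pi\ge U_{\mu_j}/J$. Hence
$$
\max_{\omega\in\Omega}\{V(\omega)-b\log U_\pi(\omega)\}\le\Gamma_n(b)+b+b\log J .
$$
With (10) and (11), this gives $|m_n-\Gamma_n(b)|\le C\ell/b$. Lemma 3(i) then proves (2). The last assertion of Theorem 1 follows by letting $b_n$ increase so slowly that $n\ge n_0(b_n,d,\delta)$. $\square$

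**IV).** Under the assumptions of Theorem 2, we repeat the construction of III) with definable sets and a number of steps independent of $n$. We will show that, for every real $t$,
$$
\liminf_n\frac{m_n}\ell\ge t-\frac Cb\qquad\text{or}\qquad\limsup_n\frac{m_n}\ell\le t+\frac Cb .\tag{14}
$$

Take $K$ from II). Let $s=(s_0,\dots,s_K)$, where each component ranges over the cube of Lemma 7, and put
$$
B_0(n)=\{s:\|f_{s_0}\|^2\le R\ell+1\}.
$$
For $s\in B_0$, let $\omega_s$ be the $K$-simple tilt with function $f_{s_0}$ and list $f_{s_1},\dots,f_{s_K}$. Write $V(s)=V(\omega_s)$ and $\kappa(s,s')=\kappa(\omega_s,f_{s_0'})$.

The set $B_0$ and the functions $V,\kappa$ are definable jointly with $n$. To see this, first treat $\ell$ as an independent variable. The integrands are then globally subanalytic in $x$, $\ell$ and the model parameters, since $\log$ and $\exp$ are applied only on fixed compact intervals of their domains. Now apply (O2), multiply by $n$, and substitute $\theta(s_k)$ and $\ell=\log n$.

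Call $s$ a *neighbor* of $\omega\in\Omega$ if its $K+1$ functions lie within $n^{-2}$ of those of $\omega$ in $L^1(P)$. By Lemmas 5(i) and 7, the neighbors of each $\omega\in\Omega$ belong to $B_0$ and have volume at least $n^{-c_0}$, where $c_0=c_1(K+1)$. In particular, $\gamma(B_0)\le c_0$.

Suppose that a definable family $B_j\subset B_0$ with $\gamma(B_j)\le c_0$ has been constructed. For $s\in B_0$ put
$$
U_j(s)=\frac1{|B_j|}\int_{B_j}e^{\kappa(s,s')}\,ds' .
$$
For large $n$, both the integral and $|B_j|$ are at least $n^{-c_0-1}$, and the integrand is at most $n^{C_b}$. Lemma 6 therefore gives a definable $\tilde U_j$ with $\log\tilde U_j=\log U_j+o(\ell)$, uniformly in $s$. Define the definable family
$$
B_{j+1}=\{s\in B_j:V(s)-b\log\tilde U_j(s)>t\ell\}.
$$
The exponent $\gamma(B_{j+1})$ exists by Lemma 6. There are two cases.

*Case 1: $\gamma(B_{j+1})<\gamma(B_j)+b^{-2}$ at some step.* Define $U_{j+1}$ by the same formula. Then $U_{j+1}\le U_j|B_j|/|B_{j+1}|$, so for all large $n$,
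$$
V(s)-b\log U_{j+1}(s)\ge(t-1/b-o(1))\ell\qquad(s\in B_{j+1}).
$$
Draw $s$ uniformly from $B_{j+1}$ and round its $K+1$ functions. By Lemma 5(i) and $b\ge R+1$, this gives a finitely supported probability on tilts whose value in (1) is at least $(t-1/b-o(1))\ell$. Now (10) gives the first alternative of (14).

*Case 2: this never happens.* Then the exponent increases by at least $b^{-2}$ at each step. So $\gamma(B_J)>c_0$ for some $J$ independent of $n$. Choose $j<J$ uniformly, and then $s'\in B_j$ uniformly. Let $\pi$ be the law of the rounding of $f_{s_0'}$.

For all large $n$ we have $|B_J|<n^{-c_0}$, so every $\omega\in\Omega$ has a neighbor $s\notin B_J$. This neighbor lies in some $B_j\setminus B_{j+1}$. By Lemma 5(i),
$$
V(\omega)-b\log U_\pi(\omega)\le V(s)-b\log U_j(s)+b\log J+o(1)\le(t+o(1))\ell .
$$
Now (11) gives the second alternative of (14).

Finally, let $\lambda=\liminf m_n/\ell$, which is finite and nonnegative by Lemma 3. For $t=\lambda+2C/b$ the first alternative of (14) fails. Hence $\limsup m_n/\ell\le\lambda+3C/b$. Letting $b\to\infty$ gives $m_n/\ell\to\lambda$, and Lemma 3(i) completes the proof of Theorem 2. $\square$
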